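\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-optimality of interleaved core updates for\\ sparse nonnegative Tucker decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse nonnegative Tucker decomposition (NTD) of an $N$th-order tensor is usually computed by updating the core and the $N$ factor matrices one at a time. Xu's alternating proximal gradient method (APG) does not visit these blocks cyclically, but returns to the core before every factor. This paper asks what that order gains and whether another order could gain more. At a nondegenerate local minimizer, let $\delta$ be the size of the penalty relative to the squared norm of the fitted tensor. For small $\delta$, the interleaved order reduces the objective gap by a constant factor in $O(\vartheta N/\delta)$ block updates. From the worst nearby starting point, every order needs $\Omega(N/\delta)$ updates, and every cyclic order needs $\Omega(N^3/(\vartheta\delta))$. Here $\vartheta\ge1$ is an explicit constant of the solution, equal to one on examples of every order and rank. The bounds allow arbitrary extrapolation weights in $[0,1]$ and arbitrary restarts. They arise because the known worst-case matrix for cyclic coordinate descent is contained in the Hessian at every nonzero stationary point. With exact block minimization, interleaving is optimal up to an absolute constant among orders that update the factors equally often. In rank one we find the leading-order rate of every periodic order, and interleaving attains exactly half of the best one.
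\end{abstract}

\section{Introduction}
Tucker decomposition represents an $N$-way array by a small core tensor and one factor matrix for each mode. When the data are nonnegative, as images, spectra and word counts are, one often wants the core and the factors to be nonnegative and sparse. This leads to sparse nonnegative Tucker decomposition (NTD) \cite{morup,xu},
\begin{equation}\label{eq:model}
\min_{x\ge0}\ F(x)=\ell(x)+\sum_{i=0}^N\lambda_i\|x_i\|_1,\qquad \ell(x)=\frac12\|\X(x)-\M\|_F^2 .
\end{equation}
Here $x=(x_0,\dots,x_N)=(\C,\A_1,\dots,\A_N)$, the core $\C$ is $R_1\times\dots\times R_N$, the factor $\A_n$ is $I_n\times R_n$, and $\X(x)=\C\times_1\A_1\cdots\times_N\A_N$. Throughout, $N\ge2$ and all $\lambda_i$ are positive.

Xu \cite{xu} solves \eqref{eq:model} by an alternating proximal gradient method (APG). In place of the \emph{cyclic} order $\C,\A_1,\dots,\A_N$, he uses the \emph{interleaved} order
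\[
\C,\A_1,\C,\A_2,\dots,\C,\A_N .
\]
His reason is that the core is coupled to every factor, and he supports the choice by two experiments. This paper compares the interleaved order with all other orders.

\subsection{Related work}
APG with the cyclic order is due to Xu and Yin \cite{xy13}, and \cite{xu} proves that the interleaved version converges to a stationary point. Later analyses admit general orders that visit each block within a bounded time \cite{xy17,hgp,titan}. These results do not show that one order is faster than another.

For convex quadratics in $n$ variables, Sun and Ye \cite{sunye} proved that cyclic coordinate descent can be slower than randomized coordinate descent by a factor of order $n^2$. Their example is the matrix
\begin{equation}\label{eq:sy}
(1-\delta)\one\one^\top+\delta I ,
\end{equation}
and they note that practitioners had not reported such a gap. On this matrix, reshuffling in every sweep removes the gap \cite{leewright}, while sweeping back and forth does not \cite{xxs}. These lower bounds concern a designed example and methods without extrapolation. A randomized relative of the interleaved order appears in \cite{do}, where one block is minimized exactly after each random step in order to remove its smoothness constant from the rate.

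Penalties that break the scale invariance of a factorization force its factors to be balanced at a minimizer, and alternating methods can approach this balance slowly. The slowdown was observed in \cite{psb}. Cohen and Leplat \cite{cl} develop the balancing principle for a large class of models, prove the slowdown on a toy problem, and propose explicit rebalancing steps. We know of no earlier result on how this slowdown depends on the update order.

\subsection{Overview of APG}
\textbf{Notation.} The entries of $\C$ are $c_j$, where $j=(j_1,\dots,j_N)$, and the columns of $\A_n$ are $a_{n,r}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. For a positive semidefinite $Q$ we write $\|y\|_Q^2=\ip{y}{Qy}$. A block $y_i$ is identified with the vector whose other blocks vanish. Since $\|x_i\|_1=\ip{\one}{x_i}$ for $x\ge0$, we regard $F$ as a polynomial.

APG stores the last increment $p_i$ of each block, initially zero. An \emph{update} of block $i$ with \emph{weight} $\omega\in[0,1]$ is
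\begin{equation}\label{eq:apg}
\hat x=x+\omega p_i,\qquad x_i^+=\max\Big(0,\ \hat x_i-\frac{\nabla_iF(\hat x)}{L_i(x)}\Big),\qquad p_i^+=x_i^+-x_i ,
\end{equation}
where $L_i$ is a fixed positive continuous function with $L_i(x)\ge\|\nabla_{ii}^2F(x)\|$. A \emph{run} is any sequence of updates. Its blocks and weights may be chosen adaptively or at random. A \emph{sweep} is one period of a periodic order.

The algorithm of \cite{xu}, with the parameters used there, is an interleaved run with $L_i=\max(1,\|\nabla_{ii}^2F\|)$. Its restart replaces two updates by updates of weight zero. We count only the accepted updates, which understates the work by a factor of at most two. Core and factor updates have comparable cost when the modes have equal sizes and ranks \cite[Appendix B]{xu}.

\subsection{Contributions}
We bound the number of updates that divide the objective gap by four near a nondegenerate local minimizer, in the worst case over starting points. For weak penalties the results are as follows, with $\delta$ and $\vartheta$ defined in \eqref{eq:delta} and \eqref{eq:theta}.
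\begin{center}
\begin{tabular}{|l|l|l|}\hline
order & number of updates & \\\hline
interleaved & $O(\vartheta N/\delta)$ & Theorem \ref{thm:inter}\\
arbitrary & $\Omega(N/\delta)$ & Theorem \ref{thm:any}\\
cyclic & $\Omega(N^3/(\vartheta\delta))$ & Theorem \ref{thm:cyc}\\\hline
\end{tabular}
\end{center}
The implied constants are absolute, and the bounds hold for all ranks and all weights. Thus interleaving is within a factor $O(\vartheta)$ of the best order, and it beats the cyclic order by a factor $\Omega(N^2/\vartheta^2)$. In particular, the quadratic gap of \cite{sunye} needs no designed data. It is produced by the scale invariance of \eqref{eq:model}, and extrapolation does not remove it.

We also bound the asymptotic rate of the cyclic order, find the leading-order rate of every periodic order in rank one, and remove $\vartheta$ from the optimality statement when the blocks are minimized exactly.

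\subsection{Outline}
Section \ref{sec:main} states the main bounds, and section \ref{sec:asym} treats asymptotic rates. Exact block minimization is discussed in section \ref{sec:ext}. Examples are given in section \ref{sec:ex} and conclusions in section \ref{sec:con}. The proofs are in the appendices.

\section{Update orders for sparse NTD}\label{sec:main}

\subsection{Regular minimizers}
Given a nonzero $\bar x\ge0$, let $V=V_0\oplus\dots\oplus V_N$ be the space of vectors that vanish wherever $\bar x$ does. Let $H$ be the Hessian at $\bar x$ of the restriction of $F$ to $V$. We call $\bar x$ a \emph{regular minimizer} if $\nabla F(\bar x)$ is zero at the positive entries of $\bar x$ and positive at the other entries, and $H\succ0$. These are the usual conditions of strict complementarity and second-order sufficiency.

Write $\bar\X=\X(\bar x)$ and $L_i=L_i(\bar x)$. Let $D$ be the block diagonal part of $H$, let $\Lambda$ multiply block $i$ by $L_i$, and put $S=\Lambda-D\succeq0$. We measure the strength of the penalty by
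\begin{equation}\label{eq:delta}
\delta=\frac{\lambda_0\|\bar\C\|_1}{\|\bar\X\|_F^2},
\end{equation}
and the unevenness of the solution by
\begin{equation}\label{eq:theta}
\vartheta=\frac1{\|\bar\X\|_F^2}\max\left\{L_0\|\bar\C\|_1\|\bar\C\|_\infty,\ \max_{n,r:\ \bar a_{n,r}\ne0}L_n\|\bar\A_n\|_1\frac{\|\bar a_{n,r}\|_2^2}{\|\bar a_{n,r}\|_1}\right\}.
\end{equation}
Since $L_0\|\bar\C\|_F^2\ge\|\bar\X\|_F^2$, we have $\vartheta\ge1$.

\subsection{Scaling directions}
For $\alpha=(\alpha_{n,r})$, the \emph{rescaling}
\[
a_{n,r}\mapsto\exp(\alpha_{n,r})\,a_{n,r},\qquad c_j\mapsto\exp\Big(-\sum_n\alpha_{n,j_n}\Big)c_j
\]
leaves $\X(x)$ unchanged. Its velocity $e(\alpha;x)$ has columns $\alpha_{n,r}a_{n,r}$ and core entries $-c_j\sum_n\alpha_{n,j_n}$. Define the linear functions
\[
b_{n,r}(x)=\lambda_n\ip{\one}{a_{n,r}}-\lambda_0\sum_{j:\,j_n=r}c_j .
\]
Let $V_s\subset V$ be the space of all \emph{scaling directions} $e(\alpha)=e(\alpha;\bar x)$. Let $V_b\subset V$ be the space of \emph{balanced directions}, on which all $b_{n,r}$ vanish. Set
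\[
\kappa_b=\max_{0\ne z\in V_b}\frac{\|z\|_\Lambda^2}{\|z\|_H^2},\qquad \kappa=\frac\vartheta\delta+\kappa_b .
\]
So $\kappa_b$ is the condition number that remains once the scalings are removed. Finally, let $u_i\in V_i$ be the vector whose block $i$ is $\bar x_i$.

\begin{lemma}\label{lem:scale}
Let $\bar x$ be a regular minimizer.
\begin{enumerate}
\item We have $\bar x\in V_b$, and $\ip{e(\alpha)}{Hy}=\sum_{n,r}\alpha_{n,r}b_{n,r}(y)$ for all $y\in V$. Hence $V_b$ is the $H$-orthogonal complement of $V_s$, and
\begin{equation}\label{eq:He}
\|e(\alpha)\|_H^2=\sum_{n,r}\lambda_n\|\bar a_{n,r}\|_1\alpha_{n,r}^2+\lambda_0\sum_j\bar c_j\Big(\sum_n\alpha_{n,j_n}\Big)^2 .
\end{equation}
\item We have $\lambda_i\|\bar x_i\|_1=\delta\|\bar\X\|_F^2>0$ for every $i$. The matrix $\big(\ip{u_i}{Hu_l}\big)_{i,l=0}^N$ equals $\|\bar\X\|_F^2$ times the matrix \eqref{eq:sy}.
\item We have $\|e\|_\Lambda^2\le(\vartheta/\delta)\|e\|_H^2$ on $V_s$, and $\|y\|_\Lambda^2\le\kappa\|y\|_H^2$ on $V$.
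\end{enumerate}
\end{lemma}

The statement $\bar x\in V_b$ is the known balancing principle; see \cite{cl}. Part 2 does not by itself give a lower bound, because the span of the $u_i$ is in general not invariant under the iteration.

\subsection{Weak penalties}
Consider problems with parameters $\epsilon\lambda_0,\dots,\epsilon\lambda_N$, where $\epsilon\downarrow0$ and the data are fixed or convergent. We call a family of regular minimizers \emph{rigid} if its members have a common support, they converge to a point with that support, and the kernel of $\lim H$ is exactly the scaling space of the limit point. A Hessian that is nondegenerate apart from scalings is the standard hypothesis in the local theory of alternating least squares \cite{usch}.

\begin{proposition}\label{prop:rigid}
Along a rigid family, $\delta/\epsilon$, $\vartheta$ and $\kappa_b$ have finite positive limits.

Moreover, let $x^\circ\ge0$ have no zero factor column and no zero core slice. Suppose that $\nabla\ell(x^\circ)$ is zero on the support of $x^\circ$ and positive off it. Suppose also that the Hessian of $\ell$ on the support is positive semidefinite, with the scaling directions as its kernel. Then for any positive $\lambda_0,\dots,\lambda_N$, some rescaling of $x^\circ$ is the limit of a rigid family.
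\end{proposition}

\subsection{Convergence results}
In the next three theorems $\bar x$ is any regular minimizer, the penalty need not be weak, and the weights are arbitrary in $[0,1]$.

\begin{theorem}\label{thm:inter}
Let $x^k$ be the iterate after $k$ interleaved sweeps, and put
\[
T=\frac{4\vartheta}{\delta}+3N^2(\kappa_b+3).
\]
If $x^0\in V$ is sufficiently close to $\bar x$, then
\[
F(x^k)-F(\bar x)\le2(1-1/T)^k\big(F(x^0)-F(\bar x)\big)\quad\text{for all }k .
\]
Every interleaved run that converges to $\bar x$, from any starting point, has $F(x^k)-F(\bar x)=O((1-1/T)^k)$.
\end{theorem}

We say that a run \emph{needs at least $m$ updates} if, after any smaller number of updates, $F(x)-F(\bar x)$ still exceeds a quarter of its initial value. The same wording is used for sweeps.

\begin{theorem}\label{thm:any}
There is a nonzero $y^0\in V$ such that, for all sufficiently small $\eta>0$, every run from $\bar x+\eta y^0$ needs at least $N/(3\delta)$ updates.
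\end{theorem}

\begin{theorem}\label{thm:cyc}
Fix any permutation of the $N+1$ blocks. There is a nonzero $y^0\in V$ such that, for all sufficiently small $\eta>0$, every run from $\bar x+\eta y^0$ that repeats this permutation needs at least
\[
\frac{(1-\delta)^2}{24\,\delta\,(\vartheta+\delta\kappa_b)}\cot^2\frac{\pi}{N+1}
\]
sweeps.
\end{theorem}

\begin{remark}
By Theorem \ref{thm:inter}, $2N\lceil T\ln8\rceil$ updates divide the gap by four. Along a rigid family this is at most $17\vartheta N/\delta$ for small $\epsilon$. Since $\cot\frac\pi{N+1}\ge N/4$, the table in the introduction follows. The power of $N$ in Theorem \ref{thm:cyc} is sharp: the cyclic order satisfies Theorem \ref{thm:inter} with $T=3N^2(\kappa+1)$, as noted at the end of its proof.
\end{remark}

\begin{remark}
A rescaling of mode $n$ involves only $\C$ and $\A_n$. In the interleaved order these two blocks are updated consecutively, so both of their gradients are controlled at the same point. This is why the term $\vartheta/\delta$ in $T$ carries no factor $N^2$. In the cyclic order an imbalance is mostly handed on from one block to the next, and it travels around the cycle with little damping.
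\end{remark}

\section{Asymptotic rates}\label{sec:asym}
Theorem \ref{thm:cyc} concerns the first reduction of the gap by a constant factor. For a constant weight, the slowdown also appears in the spectrum of the iteration.

\begin{theorem}\label{thm:spec}
Consider a rigid family, let $\vartheta$ denote its limiting value, and suppose that
\[
g=\frac12\cot\frac\pi{N+1}-\vartheta\Big\lceil\log_2\sum_nR_n\Big\rceil>0 .
\]
For any constant weight $\omega\in[0,1]$, the linearization at $\bar x$ of a cyclic sweep has spectral radius at least $1-\vartheta\delta/g^2-o(\delta)$.
\end{theorem}

In rank one we can treat every order. Let $i_1,\dots,i_P$ be one period of an order that contains all blocks, and put $i_0=i_P$. Its \emph{transition graph} has one arc $i_{t-1}\to i_t$ for each $t$. The Laplacian of this graph is
\[
(\mathsf Ls)_i=\sum_{t:\,i_t=i}(s_i-s_{i_{t-1}}),\qquad s\in\mathbb R^{N+1}.
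\]
It satisfies $\mathsf L\one=0$ and $\one^\top\mathsf L=0$. Let $\gamma$ be the smallest real part of its eigenvalues on $\one^\perp$.

\begin{theorem}\label{thm:graph}
Let $R_1=\dots=R_N=1$, and let $L_i=\|\nabla_{ii}^2F\|$ near $\bar x$, so that the weights have no effect. Along a rigid family, the linearization of one sweep has spectral radius $1-\gamma\delta+o(\delta)$.
\end{theorem}

The spectra of the following four graphs are standard.
\begin{center}
\begin{tabular}{|l|l|c|c|}\hline
order & transition graph & $P$ & $\gamma$\\\hline
cyclic & directed cycle & $N+1$ & $1-\cos\frac{2\pi}{N+1}$\\
back and forth & path & $2N$ & $2-2\cos\frac{\pi}{N+1}$\\
interleaved & star & $2N$ & $1$\\
Euler circuit & complete digraph & $N(N+1)$ & $N+1$\\\hline
\end{tabular}
\end{center}
The first two rows agree with the quadratic losses found in \cite{sunye,xxs}.

\begin{remark}
Every order has $N\gamma\le\operatorname{tr}\mathsf L\le P$. So the best possible value of $\gamma/P$, the rate per update, is $1/N$, and the last row attains it. The interleaved order attains exactly half of this value for every $N$. It beats the cyclic order per sweep exactly when $N\ge4$, and per update exactly when $N\ge5$.
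\end{remark}

\section{Extensions}\label{sec:ext}
Suppose each update minimizes $F$ exactly over one nonnegative block, as in alternating nonnegative least squares. The preceding results remain true with $\Lambda=D$ and $S=0$, and with $L_i=\|\nabla^2_{ii}F\|$ in \eqref{eq:theta}. Now a single quantity governs both the upper and the lower bound:
\[
\chi=\max_{0\ne e\in V_s}\frac{\sum_{n=1}^N\|e_n\|_D^2}{\|e\|_H^2}.
\]
Taking $e=u_1-u_2$ shows that $\chi\ge1/\delta$.

\begin{theorem}\label{thm:exact}
With exact block minimization, Theorem \ref{thm:inter} holds with $T=2\chi+3N^2(\kappa_b+3)$.

Conversely, there is a nonzero $y^0\in V$ with the following property. For each $m$ and all sufficiently small $\eta>0$, any run of at most $m$ updates from $\bar x+\eta y^0$ that divides the gap by four updates some factor at least $\chi/3$ times.
\end{theorem}

Along a rigid family $T/\chi\to2$, and $6\ln8<13$. Hence, for small $\epsilon$, the worst-case number of factor updates of the interleaved order is within a factor $13$ of that of any order that updates the factors equally often. This holds for all $N$, all ranks and all values of $\vartheta$, however often the competing order updates the core.

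\section{Examples}\label{sec:ex}
We give instances of every order and rank on which the constants can be computed by hand.

\subsection{Block models}
Let $J$ be a nonempty set of multi-indices, no two of which differ in exactly one position. Assume that for each $n$, every $r\in\{1,\dots,R_n\}$ occurs as $j_n$ in exactly $k_n$ members of $J$. When all $R_n=R$, one can take the superdiagonal, or the much denser set $\{j:\sum_nj_n\equiv0\bmod R\}$.

Let $\bar\C$ be the indicator of $J$. Let the columns of each $\bar\A_n$ have disjoint supports, each consisting of $m$ entries equal to $m^{-1/2}$. For $0<\delta<1$ put
\[
\M=(1+\delta)\bar\X,\qquad\lambda_0=\delta,\qquad\lambda_n=\delta k_n/\sqrt m .
\]
The factors have orthonormal columns, and the mode-$n$ slices of $\bar\C$ are orthogonal with squared norm $k_n$. Therefore $\nabla_0\ell(\bar x)=-\delta\bar\C$ and $\nabla_n\ell(\bar x)=-\delta k_n\bar\A_n$, so $\bar x$ is stationary with strict complementarity. The step sizes of \cite{xu} have $L_0=1$ and $L_n=k_n$. Since $\|\bar\X\|_F^2=|J|=k_nR_n$, the number $\delta$ agrees with \eqref{eq:delta}, and $\vartheta=1$.

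Write $y\in V$ with core entries $h_j$ and columns $\alpha_{n,r}\bar a_{n,r}+t_{n,r}$, where $t_{n,r}\perp\bar a_{n,r}$. Put $\sigma_j=h_j+\sum_n\alpha_{n,j_n}$ and $\tau_j=h_j^2+\sum_n\alpha_{n,j_n}^2$. The rank-one terms indexed by $J$ have disjoint supports. Expanding each of them to second order gives
\begin{equation}\label{eq:example}
\|y\|_H^2=\sum_{j\in J}\Big[(1-\delta)\sigma_j^2+\delta\tau_j+\sum_n\|t_{n,j_n}\|_2^2\Big],\qquad
\|y\|_\Lambda^2=\sum_{j\in J}\Big[\tau_j+\sum_n\|t_{n,j_n}\|_2^2\Big].
\end{equation}
So $\bar x$ is regular, and these instances form a rigid family with $\epsilon=\delta$. For $y\in V_b$ we have $\sum_{j\in J:\,j_n=r}h_j=k_n\alpha_{n,r}$, and hence
\[
\sum_{j\in J}\sigma_j^2\ge\sum_{j\in J}\Big(h_j^2+2h_j\sum_n\alpha_{n,j_n}\Big)=\sum_{j\in J}\Big(h_j^2+2\sum_n\alpha_{n,j_n}^2\Big)\ge\sum_{j\in J}\tau_j .
\]
Thus $\kappa_b\le1$. For every $\delta\le N^{-2}$, the interleaved order divides the gap by four within $68N/\delta$ updates. In the worst case every order needs $N/(3\delta)$ updates, and the cyclic order needs $\Omega(N^3/\delta)$. By the implicit function theorem, the minimizer and its constants vary continuously with the data, so the same orders of magnitude hold for all data near $\M$.

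\subsection{Interleaving a factor instead of the core}
In rank one, any block can serve as the center of the star. This fails at higher ranks. Take $N\ge3$, $R_1=1$, $R_2=\dots=R_N=2$ and $J=\{(1,1,\dots,1),(1,2,\dots,2)\}$.

Consider the subspace on which all $t_{n,r}$ and $\alpha_{1,1}$ vanish, the two $h_j$ are opposite, and $\alpha_{n,1}=-\alpha_{n,2}$ for $n\ge2$. By \eqref{eq:example}, every linearized update preserves this subspace, the update of $\A_1$ acts on it as the identity, and $H$ restricts to twice the $N\times N$ matrix \eqref{eq:sy}. So the order $\A_1,\C,\A_1,\A_2,\dots,\A_1,\A_N$ acts there as a cyclic order on $N$ blocks. By the proof of Theorem \ref{thm:cyc}, it needs $\Omega(N^2/\delta)$ sweeps when $\delta\le1/2$.

\section{Conclusions}\label{sec:con}
Near a rigid solution with weak penalties, the speed of APG is set by how quickly it moves scale between the core and the factors. The interleaved order of \cite{xu} does this within a factor $O(\vartheta)$ of the best possible speed. For bounded $\vartheta$, the cyclic order loses a factor of order $N^2$.

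The results are local, and the separation requires $N$ to be large compared with $\vartheta$. They do not explain the large gain that \cite{xu} reports on the third-order Swimmer data. The lower bounds concern the updates \eqref{eq:apg} and exact block minimization. They do not cover steps that change several blocks at once, such as the rebalancing of \cite{cl}.

\appendix
\section{Proofs of Lemma \ref{lem:scale} and Proposition \ref{prop:rigid}}

\subsection{Proof of Lemma \ref{lem:scale}}
Rescalings preserve $\ell$, so for all $x$,
\begin{equation}\label{eq:euler}
\ip{e(\alpha;x)}{\nabla F(x)}=\sum_{n,r}\alpha_{n,r}b_{n,r}(x).
\end{equation}
The map $e(\alpha;\cdot)$ is linear and preserves $V$, and $\nabla F(\bar x)\perp V$. Evaluating \eqref{eq:euler} at $\bar x$ gives $\bar x\in V_b$. Differentiating it at $\bar x$ along $y\in V$ gives the formula for $\ip{e(\alpha)}{Hy}$, and the choice $y=e(\alpha)$ gives \eqref{eq:He}.

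For part 2, note that
\[
F\Big(\bar x+\sum_is_iu_i\Big)=\frac12\Big\|\prod_i(1+s_i)\,\bar\X-\M\Big\|_F^2+\sum_i(1+s_i)\lambda_i\|\bar x_i\|_1 .
\]
The first derivatives vanish at $s=0$, so $\lambda_i\|\bar x_i\|_1=\ip{\M-\bar\X}{\bar\X}$ for every $i$. This number is positive because $\bar x\ne0$, and it equals $\delta\|\bar\X\|_F^2$. The pure second derivatives are $\|\bar\X\|_F^2$. The mixed ones are $\|\bar\X\|_F^2+\ip{\bar\X-\M}{\bar\X}=(1-\delta)\|\bar\X\|_F^2$. The identities proved so far use only $\nabla F(\bar x)\perp V$.

For part 3, use $\|\bar\X\|_F^2/\|\bar x_i\|_1=\lambda_i/\delta$ in \eqref{eq:theta} to get
\[
L_0\bar c_j^2\le\frac\vartheta\delta\lambda_0\bar c_j,\qquad L_n\|\bar a_{n,r}\|_2^2\le\frac\vartheta\delta\lambda_n\|\bar a_{n,r}\|_1 .
\]
With \eqref{eq:He}, this gives the bound on $V_s$. If $y=e+z$ with $e\in V_s$ and $z\in V_b$, then
\[
\|y\|_\Lambda\le\sqrt{\vartheta/\delta}\,\|e\|_H+\sqrt{\kappa_b}\,\|z\|_H\le\sqrt\kappa\,\|y\|_H .
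\]
This proves the lemma.\qed

\subsection{Proof of Proposition \ref{prop:rigid}}
The space $V_b$ depends on the support but not on $\epsilon$. For any $x\ge0$ with that support, $\sum\alpha_{n,r}b_{n,r}(e(\alpha;x))$ is the right side of \eqref{eq:He} with $x$ in place of $\bar x$. It is positive unless $e(\alpha;x)=0$. So the scaling space at $x$ meets $V_b$ only in zero.

Along a rigid family, $\lim H$ is therefore positive definite on $V_b$, and $\kappa_b$ has a finite positive limit. The claims about $\delta/\epsilon$ and $\vartheta$ follow from \eqref{eq:delta} and \eqref{eq:theta} by continuity.

Now consider $x^\circ$. Rescalings preserve the hypotheses. The penalty of a rescaled point is a coercive function of $\alpha$: on a sublevel set the factor terms bound every $\alpha_{n,r}$ from above, and a positive entry in the corresponding core slice then bounds it from below. At a minimizing $\alpha$ all $b_{n,r}$ vanish, so we may assume $x^\circ\in V_b$.

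The Hessian of $\ell$ at $x^\circ$ is positive definite on $V_b$. For small $\epsilon$, the implicit function theorem gives a critical point $\bar x$ of $F|_{V_b}$, with $\bar x\to x^\circ$. The space $V_s$ has dimension $\sum_nR_n$, which is at least the codimension of $V_b$, so $V=V_s\oplus V_b$. By \eqref{eq:euler}, $\nabla F(\bar x)$ is orthogonal to $V_s$, and hence to $V$. It is positive off the support by continuity. Finally, $V_s$ and $V_b$ are $H$-orthogonal, and $H$ is positive definite on $V_s$ by \eqref{eq:He} and on $V_b$ by continuity. So $\bar x$ is regular, and the family is rigid.\qed

\section{The linearized iteration}\label{app:lin}
Let $\bar x$ be regular, put $y=x-\bar x$, and suppose that $(y,p)\in V\times V$ is small. At a zero entry of $\bar x$, the point $\hat x$ vanishes and $\nabla F(\hat x)$ is positive, so \eqref{eq:apg} keeps this entry at zero. At the other entries the maximum is inactive.

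Hence the new state lies in $V\times V$. Up to an error $o(\|y\|+\|p\|)$, uniform in $i$ and $\omega$, it is given by the \emph{linear update}
\[
y^+=y+d,\qquad p_i^+=d,\qquad d=\omega p_i+q,\qquad\Lambda q=-(Hy)_i-\omega Dp_i .
\]
Here $d,q\in V_i$, and the last equation is equivalent to
\begin{equation}\label{eq:lin}
(Hy^+)_i=(Hy)_i+Dd=-Sq .
\end{equation}
We will often use that $\|h\|_H=\|h\|_D\le\|h\|_\Lambda$ when $h$ lies in a single block.

Define $E=\|y\|_H^2+\|p\|_S^2$. The following identity refines, for quadratics, the descent inequality used in \cite{xy13,xu}.

\begin{lemma}\label{lem:energy}
A linear update of block $i$ decreases $E$ by exactly
\[
\Delta=\|d\|_D^2+\|q\|_S^2+(1-\omega^2)\|p_i\|_S^2 .
\]
For every $h\in V_i$, both $|\ip{h}{Hy}|$ and $|\ip{h}{Hy^+}|$ are at most $\|h\|_\Lambda\sqrt\Delta$.
\end{lemma}

\begin{proof}
By \eqref{eq:lin}, $\|y\|_H^2-\|y^+\|_H^2=\|d\|_D^2+2\ip{Sq}{d}$. Since $d-q=\omega p_i$, we have $2\ip{Sq}{d}=\|q\|_S^2+\|d\|_S^2-\omega^2\|p_i\|_S^2$. This gives the identity. By \eqref{eq:lin} again, both inner products are at most $\|h\|_D\|d\|_D+\|h\|_S\|q\|_S$ in absolute value. The Cauchy--Schwarz inequality and $\Lambda=D+S$ finish the proof.
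\end{proof}

We write $\Delta_t$ for the decrease at update $t$. A linear run of $m$ updates from $(y^0,0)$ satisfies
\begin{equation}\label{eq:budget}
\sum_{t=1}^m\Delta_t\le(1-\rho^2)\|y^0\|_H^2,\qquad\text{where }\rho=\frac{\|y^m\|_H}{\|y^0\|_H}\le1 .
\end{equation}

Given a run of \eqref{eq:apg} from $\bar x+\eta y^0$, consider the linear run from $\eta y^0$ with the same blocks and weights. For fixed $m$ the two differ by $o(\eta)$, uniformly over all blocks and weights. Since $F(\bar x+y)-F(\bar x)=\frac12\|y\|_H^2+o(\|y\|^2)$ on $V$, the ratio of the final gap to the initial gap is $\rho^2+o(1)$. Therefore a bound
\begin{equation}\label{eq:goal}
\frac{1-\rho}{1+\rho}\le\theta<\frac13 ,
\end{equation}
with $\theta$ independent of the blocks and weights, shows that the gap has not been divided by four when $\eta$ is small. Each lower bound below involves only finitely many values of $m$.

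\section{Proofs of the convergence results}

\subsection{Proof of Theorem \ref{thm:inter}}
Consider one linear sweep, with iterates $y^0,\dots,y^{2N}$. Update $2n-1$ acts on the core and update $2n$ on $\A_n$. Let $E$ and $E^+$ be the energies before and after the sweep, and let $\Delta=\sum_t\Delta_t=E-E^+$. Write $y=y^{2N}=e+z$ with $e=e(\alpha)\in V_s$ and $z\in V_b$. Lemma \ref{lem:energy} gives
\begin{equation}\label{eq:drift}
\|y-y^t\|_H\le\sum_{t'>t}\sqrt{\Delta_{t'}}\le\sqrt{(2N-t)\Delta}.
\end{equation}

\emph{The scaling part.} Write $e=\sum_ne^{(n)}$, where $e^{(n)}\in V_s$ is obtained by keeping only the mode-$n$ entries of $\alpha$. By \eqref{eq:He} and $\bar x\in V_b$,
\begin{equation}\label{eq:split}
\sum_n\|e^{(n)}\|_H^2=2\sum_{n,r}\lambda_n\|\bar a_{n,r}\|_1\alpha_{n,r}^2\le2\|e\|_H^2 .
\end{equation}
The vector $e^{(n)}$ lies in $V_0\oplus V_n$. The point $y^{2n-1}$ comes just after a core update and just before the update of $\A_n$. So Lemmas \ref{lem:energy} and \ref{lem:scale} give
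\begin{equation}\label{eq:key}
|\ip{e^{(n)}}{Hy^{2n-1}}|\le\|e^{(n)}\|_\Lambda\sqrt{\Delta_{2n-1}+\Delta_{2n}}\le\|e^{(n)}\|_H\sqrt{\frac\vartheta\delta(\Delta_{2n-1}+\Delta_{2n})}.
\end{equation}
Combining \eqref{eq:drift}--\eqref{eq:key} with $\sum_n(2N-2n+1)=N^2$, we get
\begin{align*}
\|e\|_H^2=\sum_n\ip{e^{(n)}}{Hy}
&\le\sum_n\|e^{(n)}\|_H\left(\sqrt{\frac\vartheta\delta(\Delta_{2n-1}+\Delta_{2n})}+\sqrt{(2N-2n+1)\Delta}\right)\\
&\le\sqrt2\,\|e\|_H\big(\sqrt{\vartheta/\delta}+N\big)\sqrt\Delta .
\end{align*}
Hence $\|e\|_H^2\le2(\sqrt{\vartheta/\delta}+N)^2\Delta\le(3\vartheta/\delta+6N^2)\Delta$.

\emph{The balanced part.} Here we use the standard estimate for cyclic methods. Let $t_i$ be the last update of block $i$ in the sweep. Then $\sum_i(2N-t_i)=1+N(N-1)\le N^2$, so
\[
\|z\|_H^2=\sum_i\ip{z_i}{Hy}\le\sum_i\|z_i\|_\Lambda\Big(\sqrt{\Delta_{t_i}}+\sqrt{(2N-t_i)\Delta}\Big)\le(N+1)\|z\|_\Lambda\sqrt\Delta .
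\]
Hence $\|z\|_H^2\le(N+1)^2\kappa_b\Delta$.

\emph{The increments.} Let $p^+$ be the stored increments after the sweep. Then $\|p^+\|_D^2\le\Delta$. Applying part 3 of Lemma \ref{lem:scale} to each block separately gives $\|p^+\|_S^2\le\kappa\|p^+\|_D^2\le\kappa\Delta$.

\emph{Conclusion.} Add the three bounds and use $(N+1)^2+1\le3N^2$. This gives $E^+\le(T-3N^2)\Delta$, so $E=E^++\Delta\le(T-2)\Delta$. The quantity $\tilde E=E+\|p\|_D^2/T$ is the square of a norm on $V\times V$, and
\[
\tilde E^+\le E-\Big(1-\frac1T\Big)\Delta\le\Big(1-\frac{T-1}{T(T-2)}\Big)\tilde E .
\]
This factor is strictly less than $1-1/T$ and does not depend on the weights. By Appendix \ref{app:lin}, a sweep of \eqref{eq:apg} therefore multiplies $\tilde E$ by at most $1-1/T$ on a sufficiently small ball of this norm. Initially $\tilde E=\|x^0-\bar x\|_H^2$, and the first claim follows from the Taylor expansion of $F$ on $V$.

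If a run converges to $\bar x$, then $p\to0$ and $\hat x\to\bar x$. At a zero entry of $\bar x$, the second argument of the maximum in \eqref{eq:apg} is then eventually negative. So the state eventually lies in $V\times V$ and in the ball above, which proves the second claim.

For a cyclic sweep, apply the estimate for the balanced part to all of $y$, with $\kappa$ in place of $\kappa_b$. It gives $E^+\le3N^2\kappa\Delta$, and hence the same conclusions with $T=3N^2(\kappa+1)$.\qed

\subsection{Proof of Theorem \ref{thm:any}}
Let $0\ne f\in V$ and $y^0=H^{-1}f$. Suppose that a linear run satisfies $|\ip{f}{y^0-y^m}|\le K(\sum_t\Delta_t)^{1/2}$. By \eqref{eq:budget},
\[
(1-\rho)\|y^0\|_H^2\le\ip{f}{y^0-y^m}\le K\|y^0\|_H\sqrt{1-\rho^2}.
\]
Also $|\ip{f}{u}|\le\|y^0\|_H\|u\|_H$ for every $u\in V$. Thus, whenever $\ip{f}{u}\ne0$,
\begin{equation}\label{eq:speed}
\frac{1-\rho}{1+\rho}\le\frac{K^2\|u\|_H^2}{\ip{f}{u}^2}.
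\end{equation}

Choose $\sigma_0,\dots,\sigma_N\in\{0,\pm1\}$ with sum zero and at most one zero, so that $\sum_i\sigma_i^2\ge N$. Put $u=\sum_i\sigma_iu_i$ and $f=Du$. By part 2 of Lemma \ref{lem:scale},
\[
\ip{f}{u}=\|\bar\X\|_F^2\sum_i\sigma_i^2,\qquad\|u\|_H^2=\delta\|\bar\X\|_F^2\sum_i\sigma_i^2 .
\]
An update of block $i$ changes $\ip{f}{y}$ by at most $\|u_i\|_D\|d\|_D\le\|\bar\X\|_F\sqrt{\Delta_t}$. So we may take $K^2=m\|\bar\X\|_F^2$, and the right side of \eqref{eq:speed} is at most $m\delta/N$. This gives \eqref{eq:goal} for every $m<N/(3\delta)$.\qed

\subsection{Proof of Theorem \ref{thm:cyc}}
We may assume $\delta\ne1$. Number the blocks $0,\dots,N$ in the order of the permutation. Let $H_-$ be the strictly lower block triangular part of $H$, and put $W=\frac12(H_--H_-^\top)$. In this proof $y^k$ is the iterate after $k$ linear sweeps, $d^k=y^k-y^{k-1}$, and $q^k$ collects the vectors $q$ of sweep $k$. Summing \eqref{eq:lin} over the blocks gives
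\begin{equation}\label{eq:sweep}
Hy^{k-1}+(D+H_-)d^k=-Sq^k .
\end{equation}
Since $D+H_-=\frac12(H+D)+W$, this is the same as
\begin{equation}\label{eq:mid}
\tfrac12H(y^k+y^{k-1})+Wd^k=-\tfrac12Dd^k-Sq^k .
\end{equation}

\emph{The skew part is large.} Let $\zeta=\exp(2\pi\ii/(N+1))$ and $u=\sum_l\zeta^lu_l$. Part 2 of Lemma \ref{lem:scale} gives $u^*Hu=(N+1)\delta\|\bar\X\|_F^2$ and
\[
u^*H_-u=(1-\delta)\|\bar\X\|_F^2\sum_{l=1}^Nl\zeta^l=(1-\delta)\|\bar\X\|_F^2\,\frac{N+1}{\zeta-1}.
\]
Now $u^*Wu=\ii\operatorname{Im}(u^*H_-u)$ and $\operatorname{Im}\frac1{\zeta-1}=-\frac12\cot\frac\pi{N+1}$. Hence
\begin{equation}\label{eq:skew}
\xi:=\|H^{-1/2}WH^{-1/2}\|\ge\frac{|u^*Wu|}{u^*Hu}=\frac{|1-\delta|}{2\delta}\cot\frac\pi{N+1}>0 .
\end{equation}

\emph{Its leading eigenvector is weakly damped.} Since $W$ is real and skew-symmetric, there is a complex vector $v$ with $Wv=\ii\xi Hv$ and $\|v\|_H=1$. Its conjugate belongs to the eigenvalue $-\ii\xi$, so the two are $H$-orthonormal. Take $y^0=2\operatorname{Re}v$ and put $\phi_k=v^*Hy^k$. Then $\|y^0\|_H^2=2$ and $\phi_0=1$. Since $y^k$ is real, Bessel's inequality gives $|\phi_k|\le\rho$, where $\rho=\|y^k\|_H/\|y^0\|_H$.

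Multiply \eqref{eq:mid} by $v^*$ and use $v^*W=\ii\xi v^*H$. If $\Delta^{(k)}$ is the decrease of $E$ in sweep $k$, we obtain
\[
\big|(\tfrac12+\ii\xi)\phi_k+(\tfrac12-\ii\xi)\phi_{k-1}\big|\le\|v\|_\Lambda\sqrt{\|d^k\|_D^2+\|q^k\|_S^2}\le\sqrt{\kappa\Delta^{(k)}} .
\]
The two coefficients on the left have the same modulus, which exceeds $\xi$. So $|\phi_k|\ge|\phi_{k-1}|-\xi^{-1}\sqrt{\kappa\Delta^{(k)}}$. Summing over the sweeps and using \eqref{eq:budget} gives
\[
1-\rho\le\xi^{-1}\sqrt{2k\kappa(1-\rho^2)},\qquad\text{and so}\qquad\frac{1-\rho}{1+\rho}\le\frac{2k\kappa}{\xi^2}.
\]
Thus \eqref{eq:goal} holds for every $k<\xi^2/(6\kappa)$. Inserting \eqref{eq:skew} and $\kappa=\vartheta/\delta+\kappa_b$ proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:exact}}
Let $x\in V$ be near $\bar x$. Since $D\succ0$, the function $F$ has a unique minimizer in block $i$ over $V_i$, and this minimizer depends smoothly on $x$. It is positive on the support and has positive partial derivatives off the support. By convexity, it is the unique minimizer over the whole nonnegative block. So Appendix \ref{app:lin} applies with $S=0$ and $\Lambda=D$. A run converging to $\bar x$ eventually lies in $V$, by the complementarity conditions of the block problems.

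In the proof of Theorem \ref{thm:inter} we now have $(Hy^{2n-1})_0=0$. So \eqref{eq:key} can be replaced by $|\ip{e^{(n)}}{Hy^{2n-1}}|\le\|e_n\|_D\sqrt{\Delta_{2n}}$. This gives
\[
\|e\|_H^2\le(\sqrt\chi+\sqrt2N)^2\Delta\le(2\chi+4N^2)\Delta .
\]
The increments contribute nothing to $E$, and the rest of that proof is unchanged.

For the lower bound, let $e$ attain $\chi$. Put $f=\sum_{n\ge1}De_n$ and $y^0=H^{-1}f$. Then $\ip{f}{e}=\sum_{n\ge1}\|e_n\|_D^2=\chi\|e\|_H^2$. A core update does not change $\ip{f}{y}$, and an update of $\A_n$ changes it by at most $\|e_n\|_D\sqrt{\Delta_t}$. If each factor is updated at most $k$ times, we may therefore take $K^2=k\ip{f}{e}$ and $u=e$ in \eqref{eq:speed}. The right side is then $k/\chi$, which gives \eqref{eq:goal} for $k<\chi/3$.\qed

\section{Proofs of the asymptotic rates}

\subsection{Proof of Theorem \ref{thm:spec}}
Put $q^k=d^k-\omega d^{k-1}$ and $y^k=\mu^kv$ in \eqref{eq:sweep}. This shows that $\mu\ne0$ is an eigenvalue of the linear sweep whenever
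\[
Q(\mu)=H+(\mu-1)\big[D+H_-+(1-\omega/\mu)S\big]
\]
is singular. Represent bilinear forms in a basis consisting of the scaling directions of the nonzero columns and a fixed basis of $V_b$. By Lemma \ref{lem:scale}, the matrix of $H$ is $\operatorname{diag}(\delta B,H_b)$. By \eqref{eq:He} and Proposition \ref{prop:rigid}, $B$ and $H_b$ have positive definite limits $B^\circ$ and $H_b^\circ$.

Let $r=\dim V_s\le\sum_nR_n$, and let $K^\circ$ be the limit of the $V_s$ block of $D+H_-+(1-\omega)S$. Dividing the first $r$ rows by $\delta$ shows that
\[
\delta^{-r}\det Q(1-\delta\nu)\longrightarrow\det(H_b^\circ)\det(B^\circ-\nu K^\circ),
\]
locally uniformly in $\nu\in\mathbb C$. By Hurwitz's theorem, each nonzero eigenvalue $z$ of $Z=(B^\circ)^{-1/2}K^\circ(B^\circ)^{-1/2}$ yields an eigenvalue $\mu=1-\delta/z+o(\delta)$ of the sweep.

The limit of $H$ vanishes on the limiting scaling space. So the symmetric part of $K^\circ$ is the limit of $\frac12D+(1-\omega)S$ on $V_s$. Part 3 of Lemma \ref{lem:scale} then gives $0\preceq\frac12(Z+Z^*)\preceq\vartheta I$. The coefficients of the vector $u$ in \eqref{eq:skew} sum to zero, so $u$ lies in the complexification of $V_s$. Hence $\|Z\|\ge\frac12\cot\frac\pi{N+1}$.

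We pass from the norm to the spectrum by triangular truncation, an idea that goes back to Kahan \cite{kahan}. In a Schur basis of $Z$, the strictly upper triangular part of $Z$ is also that of $Z+Z^*-\vartheta I$, a matrix of norm at most $\vartheta$. By repeated halving of the index set, this part is a sum of $\lceil\log_2r\rceil$ matrices, each made of submatrices with disjoint rows and disjoint columns. Its norm is therefore at most $\vartheta\lceil\log_2r\rceil$.

It follows that some eigenvalue of $Z$ has $|z|\ge g$. Since $\operatorname{Re}z\le\vartheta$, we have $\operatorname{Re}(1/z)\le\vartheta/g^2$. Thus $|\mu|\ge1-\vartheta\delta/g^2-o(\delta)$.\qed

\subsection{Proof of Theorem \ref{thm:graph}}
In rank one each $\nabla_{ii}^2F$ is a multiple of the identity. So $S=0$, and a linear update is $y\mapsto y-D^{-1}(Hy)_i$. Define $s(y),\beta(y)\in\mathbb R^{N+1}$ by
\[
s_i(y)=\frac{\ip{u_i}{Dy}}{\|\bar\X\|_F^2},\qquad\beta_i(y)=\frac{\ip{\one}{y_i}}{\|\bar x_i\|_1}.
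\]
The space $V_s$ consists of the vectors $\sum_i\sigma_iu_i$ with $\sigma\in\one^\perp$, and on it $s=\beta=\sigma$. By Lemma \ref{lem:scale},
\[
\ip{u_i-u_l}{Hy}=\delta\|\bar\X\|_F^2\big(\beta_i(y)-\beta_l(y)\big).
\]
If block $l$ has just been updated, then $(Hy)_l=0$. An update of block $i$ then changes only coordinate $i$ of $s$, and it changes it by exactly
\begin{equation}\label{eq:transfer}
-\delta\big(\beta_i(y)-\beta_l(y)\big).
\end{equation}

Let $G$ be the matrix of one sweep, and mark limits as $\epsilon\to0$ by a circle. The space $V_s^\circ=\ker H^\circ$ contains no nonzero vector of a single block, so $D^\circ\succ0$ and $G\to G^\circ$. Each limiting update fixes $V_s^\circ$ pointwise and induces an $H^\circ$-orthogonal projection on $V/V_s^\circ$. Since every block occurs, these projections have no common nonzero fixed vector, so their product has norm less than one.

Hence $G$ has exactly $N$ eigenvalues that tend to $1$, and its other eigenvalues stay in a smaller disc. The invariant subspace $U$ of these $N$ eigenvalues tends to $V_s^\circ$.

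Let $y\in U$ be a unit vector. It lies in the range of $G$, so $(Hy)_{i_P}=0$, and \eqref{eq:transfer} applies to every update of the sweep. All iterates of the sweep are $y+o(1)$, and $\beta(y)=s(y)+o(1)$, uniformly in $y$. Summing \eqref{eq:transfer} over the sweep gives
\[
s(Gy)=s(y)-\delta\,\mathsf Ls(y)+o(\delta).
\]
Let $\Pi$ be the orthogonal projection onto $\one^\perp$. Then $\Pi\mathsf L=\mathsf L\Pi=\mathsf L$, and $\Pi s:U\to\one^\perp$ is an isomorphism with bounded inverse. So $G|_U$ is similar to $I-\delta(\mathsf L+o(1))$ on $\one^\perp$. Its eigenvalues have moduli $1-\delta\operatorname{Re}\nu+o(\delta)$, where $\nu$ runs over the eigenvalues of $\mathsf L$ on $\one^\perp$.\qed

\end{document}
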